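# On the Cost of Small Thresholds in Estimating the Average Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the average mixing time at threshold $\xi$ from one stationary trajectory is known to require order $t_{\rm mix}/\xi^2$ observations in general. We show that reversible chains are much cheaper. On $D$ states, with relative tolerance $\epsilon$, about $D^2\epsilon^{-2}(t_{\rm mix}/\xi+1/\xi^2)$ observations suffice. For lazy reversible chains the second term disappears. If in addition no state is rare, the threshold costs only $\log^2(1/\xi)$. All three rates have converses that match up to logarithmic factors in a stated range of tolerances. The last rate follows from a multiplicative perturbation inequality for $\beta$-mixing coefficients that holds at every lag. In contrast, lazy non-reversible chains on $O(\log(1/\xi))$ states, none of them rare, still require order $t_{\rm mix}/\xi^2$ observations.

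## 1 Introduction

Consider an ergodic Markov kernel $P$ on $D$ states, with stationary law $\pi$. Its $\beta$-mixing coefficients and average mixing time are

$$
\beta(t):=\sum_x\pi(x)\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad t^\sharp_{\rm mix}(\xi):=\min\{t\ge1:\beta(t)\le\xi\}.
$$

Replacing the average by a maximum gives $d_{\max}(t)$, and $t_{\rm mix}$ is the first time at which $d_{\max}\le1/4$. Given a stationary trajectory, the task is to return a point of

$$
I_P(\xi,\epsilon):=\big[t^\sharp_{\rm mix}(\xi(1+\epsilon)),\ t^\sharp_{\rm mix}(\xi(1-\epsilon))\big].
$$

The dependence on $\xi$ matters. Deviation bounds for empirical averages use thresholds as small as the desired failure probability. Since $\beta$ is not submultiplicative, such thresholds cannot be reached by extrapolating from a constant one.

Wolfer and Alquier (2026) solve the task with

$$
\widetilde O\big(t_{\rm mix}\,\mathcal J/(\xi\epsilon)^2\big)\tag{1}
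$$

observations, where $\mathcal J\le D^2$ is an effective support size. Judd and Esposito (2026) prove that the factor $t_{\rm mix}/(\xi\epsilon)^2$ is necessary, using a delayed register with exponentially many states in $t_{\rm mix}$. At a fixed threshold, their rare-refresh checkerboard also recovers $\mathcal J$ up to a logarithm. These results suggest a noise floor: with $m$ observations, coefficients below $\sqrt{t_{\rm mix}/m}$ cannot be measured.

Neither hard chain is reversible, whereas Metropolis–Hastings chains, random-scan Gibbs samplers and walks on undirected graphs are. We ask whether reversible chains have this noise floor.

They do not. Call $P$ *lazy* if $P(x,x)\ge3/4$ for all $x$. For $t_{\rm mix}\le T$ and fixed confidence, we obtain the following rates.

| Class | Trajectory length, up to logarithmic factors |
|---|---|
| reversible | $D^2\epsilon^{-2}\,(T/\xi+1/\xi^2)$ |
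| lazy, reversible | $D^2\epsilon^{-2}\,T/\xi$ |
| lazy, reversible, $\pi$ uniform | $D^2\epsilon^{-2}\,T\log^2(1/\xi)$ |

The achievability bounds hold for all $\xi,\epsilon\le1/4$, and the converses hold in the ranges of Theorem 4.5. The last line hides only powers of $\log D$, so its power of $\log(1/\xi)$ is exact. In that class, $m$ observations measure coefficients that are exponentially small in $\sqrt m$ to constant relative accuracy.

Reversibility is the cause of this gain. We construct lazy non-reversible chains with $O(\log(1/\xi))$ states, each of mass $\Omega(1/\log(1/\xi))$, that require order $T/(\xi\epsilon)^2$ observations. Lazy reversible chains with the same parameters require only $T\,{\rm polylog}(1/\xi)/\epsilon^2$.

## 2 Related Work

The average mixing time is due to Münch and Salez (2023). The closest works are Wolfer and Alquier (2026) and Judd and Esposito (2026). We use their loss, and our hard chains modify the register and checkerboard of the latter paper. The bounds behind (1), like those of Grünewälder and Khaleghi (2024), control the additive error in $\beta(t)$.

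For reversible chains, Hsu et al. (2019) estimate the relaxation time to relative accuracy. This gives the eventual decay rate of $\beta$ but not its prefactor, so it does not locate $I_P(\xi,\epsilon)$. Reversibility and the Markov property have been used to improve empirical estimators (Greenwood and Wefelmeyer, 1999; Schick and Wefelmeyer, 2002) and autocovariance estimators (Berg and Song, 2023).

We borrow three further ideas. Writing the derivative of a matrix exponential as an anticommutator with a bounded operator is the device behind quantum belief propagation (Hastings, 2007), and Lemma 5.3 adapts it to relative perturbations of a Dirichlet form. Lemma 5.4 is a trajectory version of the sampling argument of Spielman and Srivastava (2011). Moment matching follows Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2018).

## 3 Definitions and notation

We observe a stationary trajectory $X_1,\dots,X_m$. Throughout, $0<\xi,\epsilon\le1/4$, $0<\delta\le1/8$, and

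$$\Lambda:=\log(e/\xi).$$

The letters $c,C$ denote positive universal constants that may change between occurrences. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

For a class $\mathcal C$ of chains, let $m^*(\mathcal C)$ be the least $m$ for which some estimator lies in $I_P(\xi,\epsilon)$ with probability at least $1-\delta$ for every $P\in\mathcal C$. For integers $D,T$, we use three classes:

- $\mathcal R_{D,T}$ consists of the reversible ergodic chains with between $2$ and $D$ states and $t_{\rm mix}\le T$.
- $\mathcal L_{D,T}$ consists of the lazy members of $\mathcal R_{D,T}$.
- $\mathcal S_{D,T}$ consists of the members of $\mathcal L_{D,T}$ with uniform stationary law.

Our achievability proofs use laziness only to place the spectrum in $[1/2,1]$. Holding probability $1/2$ would not suffice, because it permits a two-state chain to be a sequence of nearly independent coin flips.

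Write $\pi_*:=\min_x\pi(x)$. For reversible $P$, let $\lambda_*$ be the largest modulus of a non-unit eigenvalue, and put $t_{\rm rel}:=1/(1-\lambda_*)$. Then $t_{\rm rel}\le3t_{\rm mix}$ and $d_{\max}(jt_{\rm mix})\le2^{-j}$ (Levin and Peres, 2017). The Dirichlet form is $\mathcal E(f):=\langle f,(I-P)f\rangle_\pi$.

Let $\Pi$ be the matrix whose rows all equal $\pi$, and put

$$A_t:=P^t-\Pi,\qquad \Sigma_t(x,y):=\pi(x)A_t(x,y).$$

Entrywise norms are written $|\cdot|_1$ and $|\cdot|_2$. The operator norm $\|B\|$, Hilbert–Schmidt norm $\|B\|_{\rm HS}$ and adjoint $B^*$ refer to $L^2(\pi)$. Set

$$
\|B\|_\sharp:=\tfrac12\sum_{x,y}\pi(x)|B(x,y)|,\qquad \|B\|_{\rm row}:=\max_x\sum_y|B(x,y)|,
$$

so that $\beta(t)=\|A_t\|_\sharp=\frac12|\Sigma_t|_1$. We have

$$
\|B^*\|_\sharp=\|B\|_\sharp,\quad \|BB'\|_\sharp\le\|B\|_\sharp\|B'\|_{\rm row},\quad \|B\|_{\rm row}\le\frac{\|B\|}{\sqrt{\pi_*}},\quad \|B\|_\sharp\le\|B\|_{\rm HS}.\tag{2}
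$$

The first two relations are immediate. The third follows by applying $B$ to a sign vector, and the fourth is Cauchy–Schwarz.

## 4 Formal results

### 4.1 Midpoint estimator

Fix a lag $t\ge1$ and put $s=\lfloor t/2\rfloor$. Consider the empirical law of the triples $(X_i,X_{i+s},X_{i+t})$, $1\le i\le N$. Let $\hat\mu,\hat\pi,\hat\nu$ be its three marginals. Let $\hat G_z$ and $\hat H_z$ be the conditional laws of the first and last entries given that the middle entry is $z$. Summing over observed $z$, define

$$
\hat\Sigma_t:=\sum_z\hat\pi(z)\,\hat G_z\otimes\hat H_z-\hat\mu\otimes\hat\nu,\qquad \hat\beta(t):=\tfrac12|\hat\Sigma_t|_1.\tag{3}
$$

**Theorem 4.1 (Reversible chains).** A majority vote over the estimators (3) achieves

$$
m^*(\mathcal R_{D,T})\le\frac{CD^2}{\epsilon^2}\Big(\frac{T\Lambda}{\xi}+\frac1{\xi^2}\Big)\log\frac{T\Lambda}\delta,
\qquad
m^*(\mathcal L_{D,T})\le\frac{CD^2T\Lambda}{\xi\epsilon^2}\log\frac{T\Lambda}\delta .
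$$

No lower bound on $\pi_*$ is assumed here.

### 4.2 Plug-in estimator

Let $P'$ be a kernel on the same states as $P$, reversible with respect to $\pi'$ and with Dirichlet form $\mathcal E'$. Call $P'$ *$\rho$-close* to $P$ if

$$
|\pi'(x)-\pi(x)|\le\rho\,\pi(x)\ \text{ for all }x,\qquad |\mathcal E'(f)-\mathcal E(f)|\le\rho\,\mathcal E(f)\ \text{ for all }f.
$$

**Theorem 4.2 (Multiplicative stability).** Let $P$ be lazy, reversible and ergodic, and let $P'$ be $\rho$-close to $P$ with $\rho\le1/7$. Then

$$
\sup_{t\ge1}\Big|\log\log\frac e{\beta_{P'}(t)}-\log\log\frac e{\beta_P(t)}\Big|\le\frac{C\rho}{\sqrt{\pi_*}}.
$$

Let $N_{xy}$ count the observed transitions from $x$ to $y$. Define the reversible kernel $\hat P$ by $\hat P(x,y)\propto N_{xy}+N_{yx}$.

**Corollary 4.3 (All lags at once).** Let $P$ be lazy, reversible and ergodic on $D$ states, and let $m\ge Ct_{\rm rel}\log(D/\delta)/\pi_*$. With probability at least $1-\delta$,

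$$
\sup_{t\ge1}\Big|\log\log\frac e{\beta_{\hat P}(t)}-\log\log\frac e{\beta_P(t)}\Big|\le\frac C{\pi_*}\sqrt{\frac{t_{\rm rel}\log(D/\delta)}m}.\tag{4}
$$

On this event, $t^\sharp_{{\rm mix},\hat P}(\xi)\in I_P(\xi,\epsilon)$ simultaneously for all $\xi,\epsilon$ satisfying

$$
m\ge\frac{C\,t_{\rm rel}\,\Lambda^2}{\pi_*^2\epsilon^2}\log\frac D\delta.\tag{5}
$$

In particular, $m^*(\mathcal S_{D,T})\le CTD^2\Lambda^2\epsilon^{-2}\log(D/\delta)$.

**Remark 4.4.** The plug-in estimator has no tuning parameters. Theorem 4.2 and (4) also hold for the worst-case distance, with $eD/d_{\max}(t)$ in place of $e/\beta(t)$.

### 4.3 Reversible checkerboard chains

**Assumption 1.** $D\ge C$, $T\ge C\Lambda$, and $8\xi\le\epsilon\le c/\log D$.

**Theorem 4.5 (Reversible converses).** Under Assumption 1, the following hold.

1. $m^*(\mathcal R_{D,T})\ge \dfrac{cD^2}{(\xi\epsilon)^2\log D}$.
2. If also $\epsilon\le \dfrac c{\Lambda\log D}$, then $m^*(\mathcal L_{D,T})\ge\dfrac{cTD^2}{\xi\epsilon^2\Lambda^2\log D}$.
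3. $m^*(\mathcal S_{D,T})\ge\dfrac{cTD^2\Lambda^2}{\epsilon^2\log D}$.

Since $\mathcal L_{D,T}\subset\mathcal R_{D,T}$, the first two parts match both terms of Theorem 4.1 up to logarithms. The third part matches Corollary 4.3. It also shows that the power of $\pi_*$ in Theorem 4.2 cannot be improved.

The factor $T/\xi$ is necessary at every tolerance.

**Proposition 4.6.** If $\xi\le c$ and $T\ge8$, then $m^*(\mathcal L_{2,T})\ge \dfrac{cT}{\xi\epsilon^2}\log\dfrac1{4\delta}$.

### 4.4 Expiring-register chain

The register holds one sign for a limited time. Its states are $\varnothing$ and the pairs $(j,\sigma)$, with age $j\in\{1,\dots,k\}$ and sign $\sigma=\pm1$. Given a time scale $R$ and $a\in[0,1]$, each step is one of the following.

- With probability $k/R$, a *tick* increases the age by one. Age $k$ becomes $\varnothing$, and $\varnothing$ is unchanged.
- With probability $1/R$, a *write* moves to $(1,\sigma')$. The new sign has mean $a\sigma$ if the register holds $\sigma$, and mean zero if it is empty.
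- Otherwise the state is unchanged.

**Theorem 4.7 (Expiring register).** Let $\xi\le c$ and $T\ge C\Lambda$. There are two lazy expiring registers $P_0,P_1$, each with at most $C\Lambda$ states, $\pi_*\ge c/\Lambda$ and $t_{\rm mix}\le T$, such that

$$
m^*(\{P_0,P_1\})\ge\frac{cT}{(\xi\epsilon)^2}\log\frac1{4\delta}.
$$

This is the rate of the delayed register, attained with a number of states that does not depend on $T$.

## 5 Overview of techniques

Both achievability proofs show that the sampling noise is multiplied by a quantity that decays with the lag. For the midpoint estimator this quantity is $\sqrt{\beta(t)}$. For the plug-in estimator it is $\beta(t)\log(e/\beta(t))$. The lemmas and propositions are proved in Appendix A, and Appendix B states the supporting and quoted results.

### 5.1 Proof of Theorem 4.1

Put $\iota=0$ if $P$ is lazy, and $\iota=1$ otherwise. Reversibility forces a chain with small $\beta(t)$ to be close to stationarity, in a weaker norm, already at half the lag.

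**Lemma 5.1.** For reversible $P$, the quantity $b_s:=\sum_z\pi(z)|A_s(z,\cdot)|_2^2$ is non-increasing in $s$. For $t\ge1$ and $s=\lfloor t/2\rfloor$, it satisfies $t\,b_s\le\iota+e^2t\beta(t)$.

This controls the linear part of the error of (3).

**Proposition 5.2.** For reversible $P$ on at most $D$ states,

$$
\mathbb E|\hat\beta(t)-\beta(t)|\le CD\sqrt{\frac{\iota+(t+t_{\rm rel})\beta(t)}N}+CD^2\,\frac{t+t_{\rm rel}}N .
$$

Let $t_{\max}:=T\lceil\log_2(2/\xi)\rceil$, so that $\beta(t_{\max})\le\xi/2$. Take

$$N=\big\lceil CD^2\epsilon^{-2}(T\Lambda/\xi+\iota/\xi^2)\big\rceil.$$

For each $t\le t_{\max}$, Proposition 5.2 and Markov's inequality give

$$|\hat\beta(t)-\beta(t)|\le\tfrac\epsilon2\max\{\beta(t),\xi\}$$

with probability at least $7/8$. On that event, $\beta(t)>\xi(1+\epsilon)$ implies $\hat\beta(t)>\xi$, and $\beta(t)\le\xi(1-\epsilon)$ implies $\hat\beta(t)\le\xi$.

Use $J=\lceil8\log(t_{\max}/\delta)\rceil$ blocks of length $N+t_{\max}$, separated by gaps of length $3T$. Given the earlier blocks, each block is within total variation $1/8$ of a stationary one. At a fixed lag it therefore fails with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the blocks fail with probability at most $e^{-J/8}$.

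Output the first $t\le t_{\max}$ at which a majority of blocks report $\hat\beta(t)\le\xi$. A union bound over lags completes the proof. $\square$

### 5.2 Proofs of Theorem 4.2 and Corollary 4.3

The derivative of $P^t$ is a sum of terms $P^s\Delta P^{t-1-s}$. Bounding these separately is wasteful, because neither power need be as small as $P^t$. For self-adjoint $P$, a full power can be moved to one side.

**Lemma 5.3 (Factorisation).** Let $P$ be self-adjoint on a Hilbert space of dimension at most $D$, with spectrum in $[1/3,1)$. Put $G=I-P$ and

$$\Delta=WG-G^{1/2}ZG^{1/2},\qquad \|W\|,\|Z\|\le1.$$

For every integer $t\ge1$ and real $\kappa\ge1$, there are operators $\Phi,\Psi,E$ such that

$$
\sum_{s=0}^{t-1}P^s\Delta P^{t-1-s}=P^t\Phi+\Psi P^t+E,\qquad \|\Phi\|,\|\Psi\|\le14\kappa,\qquad \|E\|_{\rm HS}\le8\kappa e^{-\kappa}\sqrt D .
$$

To prove Theorem 4.2, put $M={\rm diag}(\pi)$ and $L=M(I-P)$, and define $M',L'$ likewise. For $u\in[0,1]$, set

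$$
M_u=(1-u)M+uM',\qquad L_u=(1-u)L+uL',\qquad P_u=I-M_u^{-1}L_u.
$$

Each $P_u$ is a reversible kernel whose stationary law $\pi_u$ is the diagonal of $M_u$. Closeness gives $\pi_u\ge\frac67\pi$ and $\frac67\mathcal E\le\mathcal E_u\le\frac87\mathcal E$. Laziness then gives $\mathcal E_u(f)\le\frac23\|f\|_{\pi_u}^2$. Hence $P_u$ has spectrum in $[1/3,1)$ on mean-zero functions, and in particular $\beta_{P_u}(t)>0$.

Fix $u$ and drop the subscript. Dots denote derivatives in $u$. Let $W=M^{-1}\dot M$. By closeness, $\|W\|\le2\rho$, and

$$M^{-1}\dot L=G^{1/2}ZG^{1/2}$$

for an operator $Z$ on mean-zero functions with $\|Z\|\le2\rho$. Moreover,

$$
\dot P=WG-G^{1/2}ZG^{1/2},\qquad \dot\Pi=\Pi W,\qquad \Pi W\Pi=0.
$$

Split $\dot P=\Pi WG+\Delta$, where $\Delta=(I-\Pi)\dot P$. The first part contributes $\Pi W(I-P^t)$ to the derivative of $P^t$. Therefore

$$
\dot A_t=-\Pi WA_t+\sum_{s=0}^{t-1}P^s\Delta P^{t-1-s}.
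$$

Apply Lemma 5.3 to $\Delta/(2\rho)$ on mean-zero functions, where $P^t=A_t$. Absorbing $-\Pi W$ into $\Psi$ gives

$$
\dot A_t=A_t\Phi+\Psi A_t+E,\qquad \|\Phi\|,\|\Psi\|\le C\rho\kappa,\qquad\|E\|_{\rm HS}\le C\rho\kappa e^{-\kappa}\sqrt D.\tag{6}
$$

Choose $\kappa=\log(e/\beta(t))$. By (2), $\|\Psi A_t\|_\sharp=\|A_t\Psi^*\|_\sharp$. The other relations in (2), together with $D\le1/\pi_*$, now yield

$$
\|\dot A_t\|_\sharp\le\frac{C\rho}{\sqrt{\pi_*}}\,\beta(t)\log\frac e{\beta(t)}.
$$

The function $u\mapsto\beta_{P_u}(t)=\frac12|MA_t|_1$ is Lipschitz. Almost everywhere, its derivative is at most $\|\dot A_t\|_\sharp+2\rho\beta(t)$ in modulus. Divide by $\beta(t)\log(e/\beta(t))$ and integrate over $u$ to obtain Theorem 4.2.

For Remark 4.4, take $\|\cdot\|_{\rm row}$ in (6), with $\kappa=\log(eD/d_{\max}(t))$. $\square$

**Lemma 5.4.** Let $P$ be reversible and ergodic, and let $0<\rho\le1/7$. If $m\ge Ct_{\rm rel}\log(D/\delta)/(\pi_*\rho^2)$, then $\hat P$ is $\rho$-close to $P$ with probability at least $1-\delta$.

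Lemma 5.4 and Theorem 4.2 give (4). Under (5), the right side of (4) is at most $\eta:=\epsilon/(2\Lambda)$. If $\beta_P(t)>\xi(1+\epsilon)$, then

$$\log(e/\beta_{\hat P}(t))<e^\eta(1-\eta)\Lambda\le\Lambda.$$

If $\beta_P(t)\le\xi(1-\epsilon)$, then

$$\log(e/\beta_{\hat P}(t))\ge e^{-\eta}(1+2\eta)\Lambda\ge\Lambda.$$

Thus $\beta_{\hat P}$ first falls to $\xi$ or below inside $I_P(\xi,\epsilon)$, which proves Corollary 4.3. $\square$

### 5.3 Proof of Theorem 4.5

#### 5.3.1 Two reversible families

Set $n=\lfloor(D-1)/4\rfloor$, $d=2n$ and $\ell=2\lceil2\log n\rceil$. Let $\mathsf L$ and $\mathsf R$ be two copies of $\{1,\dots,n\}\times\{\pm1\}$. For $\theta\in[-h,h]^{n\times n}$, define the doubly stochastic matrix from $\mathsf L$ to $\mathsf R$

$$K_\theta\big((i,\sigma),(j,\tau)\big)=\frac{1+\theta_{ij}\sigma\tau}d.$$

The *dense family* is symmetric on $\mathsf L\cup\mathsf R$. Its transitions between the regions are given by $K_\theta/2$ and $K_\theta^\top/2$. Within a region, it moves from $(i,\sigma)$ to $(j,\tau)$ with probability $(1+\alpha\sigma\tau)/(2d)$, for a parameter $\alpha$.

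The *refresh family* has one further state $\circ$, and parameters $q>0$ and $0<w\le v\le1/2$. For $x\in\mathsf L$ and $y\in\mathsf R$, set

$$
\begin{aligned}
P_\theta(x,y)&=qK_\theta(x,y), & P_\theta(y,x)&=\frac{qw}vK_\theta(x,y),\\
P_\theta(\circ,y)&=\frac qd, & P_\theta(y,\circ)&=\frac{q(1-w-v)}v.
\end{aligned}
$$

All remaining mass is placed on the diagonal. Detailed balance holds with masses $w/d$ on $\mathsf L$, $v/d$ on $\mathsf R$, and $1-w-v$ at $\circ$. When $w=v=1/2$, we delete $\circ$.

#### 5.3.2 Priors and testing

Take the moment-matched laws $\nu_0,\nu_1$ of Fact B.5, with gap $\gamma\ge c/\ell$. Under prior $i$, the entries of $\theta/h$ are independent with law $\nu_i$. Put

$$
\bar\theta:=\frac1{n^2}\sum_{i,j}|\theta_{ij}|,\qquad \mu:=\frac{4\xi\epsilon}\gamma\big(\mathbb E_{\nu_0}|Z|+\mathbb E_{\nu_1}|Z|\big).
$$

Assumption 1 gives $\mu\le\xi/2$. Write $\beta_\theta$ for the coefficients of $P_\theta$, and $\beta_{\mathbf 0}$ for the case $\theta=\mathbf 0$. Let $\phi$ be the stationary probability of a step from $\mathsf L$ to $\mathsf R$.

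**Lemma 5.5.** In either family, fix a lag $t$ and a slope $\omega>0$, and set $h=8\xi\epsilon/(\omega\gamma)$. Suppose that $h\le c$ and $\beta_{\mathbf 0}(t)=\xi-\mu$. Suppose also that, with probability at least $0.95$ under each prior,

$$|\beta_\theta(t)-\beta_{\mathbf 0}(t)-\omega\bar\theta|\le2\xi\epsilon.\tag{7}$$

Then risk at most $\delta$ over the family requires

$$m\ge\frac{cD^2}{\log D}\cdot\frac{\omega^2}{\phi\,(\xi\epsilon)^2}.\tag{8}$$

For the refresh family, $\phi=wq$. Define

$$q'=\frac{q(1-v)}v,\qquad p=1-q,\qquad p'=1-q',\qquad \Gamma=\sum_{s=0}^{t-1}p^{t-1-s}(p')^s.$$

**Lemma 5.6.** Suppose that $q'\le1/4$. The refresh family satisfies

$$\tfrac12wp^t\le\beta_{\mathbf 0}(t)\le2wp^t+3v(p')^t.\tag{9}$$

If $h\le1/2$, then every member is lazy and has $t_{\rm mix}\le\lceil20/q\rceil$. If also $qth\le1$, then with $\omega=\Gamma qw$,

$$
|\beta_\theta(t)-\beta_{\mathbf 0}(t)-\omega\bar\theta|\le2wv(1-q/v)^t+\zeta(\theta),\tag{10}
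$$

where $\zeta\ge0$ and $\mathbb E\zeta\le C\omega h/\sqrt n$ under either prior.

With $h$ as in Lemma 5.5, we have $\omega h\le C\ell\xi\epsilon$. For large $D$, Markov's inequality therefore gives (7) whenever the first term on the right of (10) is at most $\xi\epsilon$.

#### 5.3.3 Calibration

*Part 1.* In the dense family, $\beta_\theta(1)=(\alpha+\bar\theta)/4$ exactly. Take $t=1$ and $\alpha=4(\xi-\mu)$, so that $\omega=\phi=1/4$. Assumption 1 gives $h\le2\xi$, and hence $t_{\rm mix}=1$. Now (8) is the claim.

*Part 2.* In the refresh family, take

$$t=\lfloor T/25\rfloor,\qquad q=1/t,\qquad v=1/(2\Lambda).$$

Then $q'\le1/4$, $p^t\in[1/4,1/2]$ and $(p')^t\le\xi^2$. By (9), $w/8\le\beta_{\mathbf 0}(t)\le w+\xi/4$. Continuity gives $w\in[\xi/4,8\xi]$ with $\beta_{\mathbf 0}(t)=\xi-\mu$. Since $\xi$ is small, $w\le v$.

We have $\Gamma\ge p^t(1-(p')^t)/q'\ge v/(8q)$, so $\omega\ge c\xi/\Lambda$. Hence $qth=h\le C\epsilon\Lambda\ell$, which is small by hypothesis. The first term on the right of (10) is at most $\xi^2\le\xi\epsilon$. Finally, $t_{\rm mix}\le T$ and $\phi\le C\xi/T$, so (8) gives the claim.

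*Part 3.* In the refresh family, take $w=v=1/2$ and $t=\lceil T\Lambda/100\rceil$. The stationary law is uniform and $p'=p$. By (9) and continuity, there is $q$ with

$$p^t\in[\xi/5,4\xi],\qquad \beta_{\mathbf 0}(t)=\xi-\mu.$$

Since $\Lambda$ and $T$ are large, $50/T\le q\le200/T$.

Now $\omega=qtp^{t-1}/2\ge qt\xi/10\ge c\xi\Lambda$. Hence $h\le qth\le80\epsilon/\gamma$, which is small. The first term on the right of (10) is at most $p^{2t}/2\le8\xi^2\le\xi\epsilon$. Finally, $t_{\rm mix}\le T$ and $\phi\le C/T$, so (8) gives the claim. $\square$

### 5.4 Proof of Theorem 4.7

The age is a variant of the winning-streak chain (Levin and Peres, 2017), and it forgets its starting point after $k$ ticks. A write half-way through the lag nevertheless carries a fraction $a$ of the original sign past that deadline.

Let $k=\lceil12\log(4/\xi)\rceil$. Let $R$ be the largest multiple of $16$ not exceeding $T/3$, and let $t=3R/2$. The hypothesis on $T$ ensures that $R\ge\max\{100,4(k+1)\}$.

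**Lemma 5.7.** These registers are lazy and share a stationary law with $\pi_*\ge1/(2e(k+1))$. For $a\le1/2$, they have $t_{\rm mix}\le3R$. The function $F(a):=\beta_a(t)$ is continuous and convex on $[0,1]$, with $F(0)\le\xi/4$ and $F(a)\ge ca$.

Choose $a_0\in(0,C\xi]$ with $F(a_0)=\xi(1-\epsilon)$, and put $a_1=(1+5\epsilon)a_0\le1/2$. By convexity,

$$F(a_1)\ge F(a_0)+5\epsilon\big(F(a_0)-F(0)\big)>\xi(1+\epsilon).$$

The two success intervals are therefore disjoint.

The initial laws agree, and the kernels differ only at writes. By convexity of divergence, the Kullback–Leibler divergence between the path laws is at most

$$\frac mR\cdot\frac{(a_1-a_0)^2}{1-a_1^2}\le \frac{Cm(\xi\epsilon)^2}T.$$

Fact B.6 completes the proof. $\square$

## 6 Discussion

For lazy chains, the threshold can cost $\xi^{-2}$, $\xi^{-1}$ or $\log^2(1/\xi)$. The first cost requires non-reversibility, and among reversible chains the second requires rare states.

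Logarithmic gaps remain, and the $D^2$ converses cover only the stated tolerances. It is also open whether $D^2$ in Theorem 4.1 can be replaced by an effective support size. We have not determined the joint dependence on $D$, $\pi_*$ and $\xi$ between Theorem 4.1 and Corollary 4.3.

## A Proofs of Lemmas and Propositions

**Proof of Proposition 4.6.** Let $t=\lfloor T/2\rfloor$, and take $P=(1-1/t)I+\Pi/t$ with $\pi=(w,1-w)$. This chain belongs to $\mathcal L_{2,T}$, and

$$\beta(t)=2w(1-w)(1-1/t)^t.$$

Choose $w_0,w_1$ of order $\xi$ so that $\beta(t)$ equals $\xi(1-\epsilon)$ and $\xi(1+2\epsilon)$ respectively. Then $|w_1-w_0|\le C\xi\epsilon$. By convexity, the path divergence is at most $C(1+m/t)\xi\epsilon^2$. Apply Fact B.6, noting that the term $1$ is negligible because $\xi\le c$. $\square$

**Proof of Lemma 5.1.** Reversibility gives $b_s=\operatorname{tr}\Sigma_{2s}$. The entries of $\Sigma_u$ sum to zero, so $\operatorname{tr}\Sigma_u\le\beta(u)$. By the spectral theorem,

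$$\operatorname{tr}\Sigma_u=\sum_jc_j\lambda_j^u,$$

where the sum runs over non-unit eigenvalues, $c_j\ge0$ and $\sum_jc_j\le1$. This proves monotonicity and the case of even $t$.

Let $t=2s+1$. If $P$ is lazy, then every $\lambda_j\ge1/2$, so $b_s\le2\operatorname{tr}\Sigma_t\le2\beta(t)$. Otherwise, $b_0\le1$ settles $t=1$. For $s\ge1$, Hölder's inequality gives

$$b_s\le b_{s+1}^{s/(s+1)}\le\beta(t)^{(t-1)/(t+1)}.$$

If $\beta(t)\ge e^{-(t+1)}$, this is at most $e^2\beta(t)$. If not, it is at most $e^{-(t-1)}\le1/t$. $\square$

**Proof of Proposition 5.2.** Put $r=t-s$, $E_z=\hat G_z-P^s(z,\cdot)$ and $F_z=\hat H_z-P^r(z,\cdot)$. The matrix $\hat\Sigma_t$ is the covariance of $\hat G_z$ and $\hat H_z$ under $\hat\pi$, so it is unchanged if we subtract $\pi$ from both. Expanding,

$$
\hat\Sigma_t=\frac1N\sum_iY_i+\sum_z\hat\pi(z)E_z\otimes F_z-(\hat\mu-\pi)\otimes(\hat\nu-\pi).\tag{11}
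$$

Here, with $z=X_{i+s}$ and $e_x$ the point mass at $x$,

$$
Y_i=A_s(z,\cdot)\otimes(e_{X_{i+t}}-\pi)+\big(e_{X_i}-P^s(z,\cdot)\big)\otimes A_r(z,\cdot).
$$

*First term.* By reversibility, the conditional law of $X_i$ given $X_{i+s}=z$ is $P^s(z,\cdot)$. Hence

$$\mathbb EY_i=\sum_z\pi(z)A_s(z,\cdot)\otimes A_r(z,\cdot)=\Sigma_t.$$

Also $|Y_i|_2\le4$ and $\mathbb E|Y_i|_2^2\le4(b_s+b_r)\le8b_s$. The second bound of Lemma B.1, Lemma 5.1 and the inequality $|\cdot|_1\le D|\cdot|_2$ give

$$
\mathbb E\Big|\frac1N\sum_iY_i-\Sigma_t\Big|_1\le CD\sqrt{\frac{\iota+(t+t_{\rm rel})\beta(t)}N}.
$$

*Second term.* Put $V=2(t+t_{\rm rel})/N$. The vector $\hat\pi(z)E_z$, taken to be zero for unobserved $z$, is the average of the centred vectors $\mathbf 1\{X_{i+s}=z\}(e_{X_i}-P^s(z,\cdot))$. The first bound of Lemma B.1 gives

$$\mathbb E|\hat\pi(z)E_z|_2^2\le V\pi(z),\qquad \mathbb E(\hat\pi(z)-\pi(z))^2\le V\pi(z).$$

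Distinguish whether or not $\hat\pi(z)\ge\pi(z)/2$, and use $|E_z|_1\le2$ in the second case. This yields

$$
\hat\pi(z)|E_z|_1^2\le\frac{2D\,|\hat\pi(z)E_z|_2^2+8(\hat\pi(z)-\pi(z))^2}{\pi(z)}.
$$

The right side has mean at most $6DV$, and the same bound holds for $F_z$. Since $|E_z\otimes F_z|_1\le\frac12(|E_z|_1^2+|F_z|_1^2)$, the second term of (11) has expected $\ell^1$ norm at most $6D^2V$.

*Third term.* By Lemma B.1 and Cauchy–Schwarz, its expected $\ell^1$ norm is at most $DV$. $\square$

**Proof of Lemma 5.3.** Work in an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_j=1-g_j$. Split the indices into classes $1,2,3$ according to whether

$$tg_j\le\kappa,\qquad \kappa<tg_j\le2\kappa,\qquad tg_j>2\kappa.$$

Let $\mathcal D$ denote the sum to be factorised. We treat its blocks separately.

*Both indices in classes 1 or 2.* On this block, $\|\Delta\|\le4\kappa/t$. Put $S=P^{t-1}$, and let $X$ solve $SX+XS=\Delta$. A solution exists because $S$ is positive definite. Set

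$$Y=\sum_{s=0}^{t-1}P^sXP^{t-1-s},\qquad\text{so that}\qquad \mathcal D=SY+YS.$$

Pair the terms $s$ and $t-1-s$ and apply Fact B.2. This gives $\|Y\|\le\frac t2\|\Delta\|\le2\kappa$, which is also immediate when $t=1$. The block contributes $P^{-1}Y$ to $\Phi$ and $YP^{-1}$ to $\Psi$, each of norm at most $6\kappa$.

*Blocks $(1,3)$ and $(3,1)$.* Here $\mathcal D=P^tX-XP^t$, with $X_{jk}=\Delta_{jk}/(g_k-g_j)$. Expanding the denominator gives

$$
X_{13}=\sum_{i\ge0}G_1^i\,(\Delta_{13}G_3^{-1})\,G_3^{-i},\qquad X_{31}=-\sum_{i\ge0}G_3^{-i}\,(G_3^{-1}\Delta_{31})\,G_1^i.
$$

We have $\|G_1\|\,\|G_3^{-1}\|\le1/2$. By the form of $\Delta$, each bracket has norm at most $2$. Each block therefore contributes at most $4$ to the norms of $\Phi$ and $\Psi$.

*Remaining blocks.* Put these in $E$. For one of their entries, let $g\le g'$ be the values $g_j,g_k$ in increasing order, so that $tg>\kappa$. Let $\chi=\sum_s\lambda_j^s\lambda_k^{t-1-s}$. Then

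$$
\chi g'=\chi(g'-g)+\chi g\le(1-g)^t+tg(1-g)^{t-1}\le(1+3tg)e^{-tg}\le4\kappa e^{-\kappa}.
$$

Thus $|E_{jk}|\le4\kappa e^{-\kappa}(|W_{jk}|+|Z_{jk}|)$. Both $W$ and $Z$ have Hilbert–Schmidt norm at most $\sqrt D$, which completes the proof. $\square$

**Proof of Lemma 5.4.** Let $N=m-1$. Apply Fact B.3 to every state, along both $X_1,\dots,X_N$ and $X_2,\dots,X_m$. With probability at least $1-\delta/2$, all visit counts lie within a factor $1\pm\rho/2$ of their means. This gives the condition on stationary laws.

Equip the mean-zero functions with the inner product defined by $\mathcal E$. Let $W_i$ be the operator that represents the form $\frac12(f(X_i)-f(X_{i+1}))^2$. Then $N^{-1}\sum_iW_i$ represents the Dirichlet form of $\hat P$. For $x\ne y$,

$$\tfrac12(f(x)-f(y))^2\le\|f\|_\pi^2/\pi_*\le B\,\mathcal E(f),\qquad B:=t_{\rm rel}/\pi_*.$$

Hence $0\preceq W_i\preceq BI$.

The operators $\mathbb E[W_i\mid X_i=x]$ are positive semidefinite and average to $I$ under $\pi$. On the event above, $\sum_i\mathbb E[W_i\mid X_i]$ therefore lies between $(1-\rho/2)NI$ and $(1+\rho/2)NI$. The martingale $\sum_i(W_i-\mathbb E[W_i\mid X_i])$ then has predictable variation of norm at most $2NB$. By Fact B.4, the probability that this event occurs and the martingale has norm above $\rho N/2$ is at most $2De^{-c\rho^2N/B}\le\delta/2$. $\square$

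**Proof of Lemma 5.5.** *Separation.* Under priors $0$ and $1$, the variable $\omega\bar\theta$ has means $\mu-4\xi\epsilon$ and $\mu+4\xi\epsilon$. Its standard deviation is at most $\omega h/n\le C\xi\epsilon\ell/n$. By Chebyshev's inequality and (7), each of the following has probability at least $0.9$:

$$\beta_\theta(t)\le\xi(1-\epsilon)\ \text{ under prior }0,\qquad \beta_\theta(t)>\xi(1+\epsilon)\ \text{ under prior }1.$$

Comparing a successful estimator with $t$ thus tests the two mixtures with total error at most $2(0.1+\delta)\le0.45$. It suffices to show that their total-variation distance is at most $0.1$ whenever

$$m\phi h^2\le cn^2\ell.\tag{12}$$

Indeed, the failure of (12) implies (8), because $\gamma\ge c/\ell$.

*Reduction to signs.* Call a step between $\mathsf L$ and $\mathsf R$ a crossing. Each crossing has a block $(i,j)$ and a parity $\sigma\tau$. The likelihood ratio of the path under $P_\theta$ relative to $P_{\mathbf 0}$ is the product of $1+\theta_{ij}\sigma\tau$ over crossings.

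Call the path with its signs erased the skeleton. Its law does not depend on $\theta$. Given the skeleton, the parities are independent signs with means $\theta_{ij}$.

*Block counts.* With probability at least $0.98$, there are at most $100m\phi$ crossings in each direction. Given the sequence of regions, the blocks of the crossings in one fixed direction are independent and uniform. This holds because such crossings use disjoint pairs of sojourns in the refresh family, and disjoint pairs of times in the dense family.

A binomial variable exceeds $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. So, outside a further event of probability $2n^22^{-\ell}$, every block is crossed at most $1200m\phi/n^2+2\ell$ times. By (12) and $h\le c$, every block count $N$ then satisfies $Nh^2\le\ell/(4e)$.

*Moment matching.* Fix such a skeleton and one block. Expand its two mixture likelihood ratios in products of parities, which are orthonormal under fair signs. Their squared $L^2$ distance is

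$$
\sum_{k>\ell}\binom Nk h^{2k}\big(\mathbb E_{\nu_1}Z^k-\mathbb E_{\nu_0}Z^k\big)^2\le4\sum_{k>\ell}\Big(\frac{eNh^2}k\Big)^k\le\tfrac43\,4^{-\ell}.
$$

Each block thus contributes total variation at most $2^{-\ell}$. The blocks are conditionally independent under both mixtures. The total distance is therefore at most $0.02+3n^22^{-\ell}$, which is below $0.1$ for large $n$. $\square$

**Proof of Lemma 5.6.** *Baseline.* The kernel $P_{\mathbf 0}$ acts as a scalar on each of three orthogonal subspaces, which together span the mean-zero functions:

- On mean-zero functions that vanish on $\mathsf R$, the eigenvalue is $p$.
- On mean-zero functions supported on $\mathsf R$, the eigenvalue is $p'$.
- On multiples of $\mathbf 1_{\mathsf R}-v$, the eigenvalue is $1-q/v\in[0,p']$.

The three projections have $\|\cdot\|_\sharp$ norms at most $2w$, $v$ and $2v$. This gives the upper bound in (9). All three have non-negative diagonals, and the first has diagonal at least $1/2$ on $\mathsf L$. This gives the lower bound.

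Only the third projection has entries between $\mathsf L$ and $\mathsf R$. Those entries of $P_{\mathbf 0}^t-\Pi$ equal $-\pi(y)(1-q/v)^t$, and together they have $\|\cdot\|_\sharp$ norm $wv(1-q/v)^t$.

*Mixing.* Laziness follows from $q\le q'\le1/4$. Couple two copies so that they agree on membership of $\mathsf R$ after mean time at most $1/q$. From then on, let them enter and leave $\mathsf R$ together. Every entrance law dominates half of the uniform law, so the copies can coalesce with probability at least $1/2$ at each entrance. The mean coupling time is at most $1/q+2(1/q+1/q')\le5/q$. Markov's inequality gives $t_{\rm mix}\le\lceil20/q\rceil$.

*First order.* Put $B=P_\theta-P_{\mathbf 0}$, and let $H$ be the diagonal matrix of holding probabilities. Each column of $B$ is supported on one region and sums to zero, so it is an eigenfunction of both $P_{\mathbf 0}$ and $H$ with the same eigenvalue. Hence $P_{\mathbf 0}^sB=H^sB$. Taking adjoints gives $BP_{\mathbf 0}^s=BH^s$. Therefore

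$$P_\theta^t-P_{\mathbf 0}^t=(H+B)^t-H^t.$$

The part that is linear in $B$ equals $\Gamma B$. It is supported on the entries between $\mathsf L$ and $\mathsf R$, and $\|\Gamma B\|_\sharp=\omega\bar\theta$. The triangle inequality gives (10), with $\zeta$ the $\|\cdot\|_\sharp$ norm of the higher-order terms.

*Higher orders.* The term of order $k\ge2$ is

$$\sum_{s_0+\dots+s_k=t-k}H^{s_0}BH^{s_1}\cdots BH^{s_k}.$$

Since $B$ swaps the regions, this equals a non-negative diagonal matrix times $B^k$. There are $\binom{t-1}{k-1}$ choices of $s_2,\dots,s_k$. Fix one, and let $u=s_0+s_1$. The first two holding stretches lie in different regions, so summing over them gives

$$\sum_{j\le u}p^{u-j}(p')^j\le\Gamma p^{u+1-t}.$$

The other stretches contribute at most $p^{t-k-u}$. The diagonal entries are therefore at most $\Gamma(2t)^{k-1}/(k-1)!$. Since $\|B\|_{\rm row}\le qh$ and $qth\le1$, summing over $k$ with (2) gives $\zeta\le C\Gamma t\|B^2\|_\sharp$.

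Direct multiplication yields

$$
\|B^2\|_\sharp=\frac{q^2w}{2vn^3}\big(w|\theta\theta^\top|_1+v|\theta^\top\theta|_1\big).
$$

The entries of $\theta$ are independent, centred and bounded by $h$. So in both products, off-diagonal entries have mean modulus at most $h^2\sqrt n$, and diagonal entries are at most $h^2n$. It follows that $\mathbb E\|B^2\|_\sharp\le2wq^2h^2/\sqrt n$. Hence $\mathbb E\zeta\le C\omega h\cdot qth/\sqrt n\le C\omega h/\sqrt n$. $\square$

**Proof of Lemma 5.7.** Laziness follows from $(k+1)/R\le1/4$. The age process does not depend on $a$, and the kernel is invariant under a global sign flip. Hence

$$\pi(j,\sigma)=\frac1{2(k+1)}\Big(\frac k{k+1}\Big)^{j-1},\qquad\pi(\varnothing)=\Big(\frac k{k+1}\Big)^k.$$

For $a\le1/2$, every row gives mass at least $1/(4R)$ to each of $(1,1)$ and $(1,-1)$. Thus $d_{\max}(3R)\le e^{-3/2}<1/4$.

*Value at zero.* When $a=0$, run all starting states with the same ticks, writes and written signs. They have coalesced once $k$ ticks have occurred. The number of ticks by time $t$ is binomial with mean $3k/2$, so Chernoff's bound gives $F(0)\le e^{-k/12}\le\xi/4$.

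*Convexity.* Let $U(j,j')$ be the probability of ages $j$ and $j'$ at times $0$ and $t$, minus the product of their marginal probabilities. Let $N$ be the number of writes, and put

$$O_a(j,j'):=\mathbb E\big[a^N;\ \text{the ages are }j,j'\text{ and }\varnothing\text{ is never visited}\big].$$

Each write multiplies the sign correlation by $a$, and a visit to $\varnothing$ destroys it. Therefore

$$\Sigma_t\big((j,\sigma),(j',\sigma')\big)=\tfrac14\big(U(j,j')+\sigma\sigma'O_a(j,j')\big).$$

Entries involving $\varnothing$ do not depend on $a$. Summing over signs gives

$$F(a)=F_\varnothing+\tfrac12\sum_{j,j'}\max\big\{|U(j,j')|,\,O_a(j,j')\big\},$$

with $F_\varnothing\ge0$ constant. Each $O_a(j,j')$ is a polynomial in $a$ with non-negative coefficients, so $F$ is continuous and convex. Moreover,

$$F(a)\ge\tfrac a2\,\mathbb P(N=1,\ \varnothing\text{ is never visited}).$$

*The last probability is at least $c$.* With probability at least $c$, the initial age is at most $k/16$ and there is exactly one write, at a time in $(11R/16,13R/16]$. Given this and the write time, the tick counts before and after the write are independent. Each has mean at most $\frac{13k}{16}\cdot\frac{100}{99}$. By Markov's inequality, each is at most $14k/16$ with probability at least $0.06$. In that case the age never exceeds $k$. $\square$

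## B Supporting Lemmas

**Lemma B.1.** Let the chain be stationary and reversible, and let $t\ge1$. Let $Y_i=y(X_i,\dots,X_{i+t})$ take values in a Euclidean space, with $\mathbb E|Y_i|_2^2\le\sigma^2$. Then

$$\mathbb E\Big|\frac1N\sum_{i=1}^NY_i-\mathbb EY_1\Big|_2^2\le\frac{2(t+t_{\rm rel})\sigma^2}N.$$

If $|Y_i|_2\le4$, the left side is also at most $\big(6t\sigma^2+256\,t_{\rm rel}\beta(t)\big)/N$.

*Proof.* Let $\tilde Y_i$ be the centred variables, and put $k_u=\mathbb E\langle\tilde Y_1,\tilde Y_{1+u}\rangle$. The left side is at most $\frac2N\sum_{u\ge0}|k_u|$, and $|k_u|\le\sigma^2$ for all $u$. Define

$$g(z)=\mathbb E[\tilde Y_1\mid X_{1+t}=z],\qquad f(z)=\mathbb E[\tilde Y_1\mid X_1=z].$$

For $u\ge t$, the Markov property gives $k_u=\langle g,P^{u-t}f\rangle_\pi$. Hence $|k_u|\le\sigma^2\lambda_*^{u-t}$, which proves the first bound.

For the second bound, $g$ and $f$ have pointwise norm at most $8$. With $r=\lceil t/2\rceil$, reversibility gives

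$$\|P^rg\|_\pi^2=\sum_{x,y}\Sigma_{2r}(x,y)\langle g(x),g(y)\rangle\le128\beta(t),$$

and likewise for $f$. Thus $|k_u|\le128\beta(t)\lambda_*^{u-t-2r}$ for $u\ge t+2r$. There are at most $3t$ earlier terms. $\square$

The remaining results are quoted.

**Fact B.2 (Heinz inequality; Bhatia, 1997, Chapter IX).** For positive definite $S$, any matrix $X$ and $\nu\in[0,1]$,

$$\|S^\nu XS^{1-\nu}+S^{1-\nu}XS^\nu\|\le\|SX+XS\|.$$

**Fact B.3 (Bernstein inequality; Paulin, 2015).** Let $N_x$ count the visits to $x$ in $N$ steps of a stationary reversible chain. For $0<\rho\le1$,

$$\mathbb P\big(|N_x-N\pi(x)|\ge\rho N\pi(x)\big)\le2e^{-c\rho^2N\pi(x)/t_{\rm rel}}.$$

**Fact B.4 (Matrix Freedman inequality; Tropp, 2011).** Let $S$ be a sum of self-adjoint martingale differences of dimension at most $D$ and norm at most $B$. Let $V$ be its predictable quadratic variation. Then

$$\mathbb P\big(\|S\|\ge u,\ \|V\|\le\sigma^2\big)\le2D\exp\Big(-\frac{u^2/2}{\sigma^2+Bu/3}\Big).$$

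**Fact B.5 (Moment matching; Lepski et al., 1999; Cai and Low, 2011).** For every even $\ell\ge2$, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to degree $\ell$ and

$$\gamma:=\mathbb E_{\nu_1}|Z|-\mathbb E_{\nu_0}|Z|\ge c/\ell.$$

**Fact B.6 (Bretagnolle–Huber; Tsybakov, 2009, Lemma 2.6).** If a test between two laws has both error probabilities at most $\delta$, then their Kullback–Leibler divergence is at least $\log(1/(4\delta))$.
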